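\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\BM}{\mathsf{B}}
\newcommand{\la}{\lambda}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\begin{document}

\title{\textbf{Worst-case sharp convergence bounds and a weak ergodicity criterion for non-homogeneous birth and death processes on $\Z$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study how fast a birth and death process on $\Z$ with time- and state-dependent intensities forgets its initial distribution. For bounded intensities, Satin, Razumchik, Zeifman and Kovalev associate a function $\beta(t)$ with a guessed sequence of weights and obtain the rate $1/g(t)$, where $g(t)=\exp\int_0^t\beta$. We show that the same hypothesis, without boundedness, gives the rate $1/(1+\int_0^t\beta^+g)$, through a bound which is attained for every $\beta$. If the total jump intensity is at least $q(t)$, we find the worst-case rate within an absolute constant. All processes with the data $\beta,q$, unbounded intensities included, are weakly ergodic if and only if $\int_0^\infty(\beta^+g+qg^2)=\infty$.

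We also give a necessary and sufficient condition, free of weights, for weak ergodicity of any non-explosive process. It is applied to intensities confined to given intervals. For bounded positive intervals depending only on the state, we compute the worst-case exponential rate within a factor $8$. For intervals depending only on time, whose lower ends have a non-integrable sum, we find the exact threshold for weak ergodicity of the whole class.

\section{Introduction}

The subject of this paper is a particle on the integers which, being at $k$ at time $t$, steps to the right with intensity $\la_k(t)$ and to the left with intensity $\mu_k(t)$. Its position $X(t)$ is a bilateral non-homogeneous birth and death process (BDP). A standard example is the double-ended queue, in which $X(t)$ is the number of waiting passengers minus the number of waiting taxis. Such a process usually has no stationary distribution. One asks instead whether it is \emph{weakly ergodic}, that is, whether the distributions $\vp^*(t)$ and $\vp^{**}(t)$ arising from any two initial conditions approach each other, and at what rate.

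The usual tool is the logarithmic norm in a weighted space \cite{Z95}. On the half-line, suitable weights have been constructed for intensities of product form \cite{GZ}. Two-sided bounds for finite chains are given in \cite{ZK}, and related methods are compared in \cite{three}. For homogeneous BDPs the exponential rate is known explicitly up to a constant factor \cite{Miclo,Chen}. The bilateral non-homogeneous case was treated by Satin, Razumchik, Zeifman and Kovalev \cite{SRZK}. From weights $d_k\ge1$ they compute a function $\beta(t)$. Their Theorem~1 states that, for uniformly bounded intensities,
\begin{equation}\label{old}
\|\vp^*(t)-\vp^{**}(t)\|\le \frac{2W}{g(t)},\qquad g(t)=\exp\int_0^t\beta(s)\,ds,
\end{equation}
where $W$ is a weighted distance between the initial distributions.\footnote{We restore the absolute values and the factor $2$, which are missing from the printed inequality. The factor is needed already at $t=0$.} Hence $\int_0^\infty\beta=\infty$ implies weak ergodicity. This condition is not necessary and, as those authors point out, the weights have to be guessed.

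Our first aim is to determine what the weights really imply. Theorem~\ref{t1} drops boundedness and replaces $g$ in \eqref{old} by $K=1+\int_0^t\beta^+g\ge g$. Theorem~\ref{t2} shows that the resulting bound is attained for every $\beta$ by a process with intensities linear in $|k|$. Theorem~\ref{t1} also exploits a lower bound on the total jump intensity, optimally up to an absolute constant. The gain can be qualitative. If $\beta$ is periodic with mean zero and is not a.e.\ zero, then \eqref{old} gives no convergence. We obtain the rate $1/t$, and an exponential rate when the intensities are bounded as in \cite{SRZK}.

Our second aim is to do without weights. Theorem~\ref{t3} says that a non-explosive BDP fails to be weakly ergodic exactly when some deterministic curve separates two of its initial states forever, with positive probabilities. Theorems~\ref{t4} and~\ref{t5} give explicit worst-case results for the two classes of interval constraints described in the abstract.

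Several ingredients are borrowed. The function $\beta$ is a lower bound on the Wasserstein curvature; see \cite{CJ}. Applying concave functions to the distance between coupled copies is a standard device \cite{CL}. For homogeneous chains of non-negative curvature it gives the order $t^{-1/2}$ \cite{Munch,MS}, and our bound \eqref{b} extends this, with a larger constant, to time-dependent curvature of either sign. Our extremal process is Kendall's \cite{Kendall}, and Lemma~\ref{l1} is the argument of Karlin and McGregor \cite{KM}. The description of tail events by deterministic sequences of sets is classical \cite{Cohn,Sonin}; see \cite{Aldous} for stochastically monotone processes. Theorem~\ref{t3} is a quantitative form of that idea. The test functions in Theorem~\ref{t4} come from the homogeneous theory \cite{Miclo,Chen}. To our knowledge, the optimal form of \eqref{old} and the worst-case statements of Theorems~\ref{t4} and~\ref{t5} are new.

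Throughout, $\|\cdot\|$ is the $l_1$-norm and $x^\pm=\max(\pm x,0)$ for a real number $x$.

\section{Preliminaries}

The intensities $\la_k(t),\mu_k(t)$, $k\in\Z$, are non-negative and locally integrable on $[0,\infty)$. Relations involving time derivatives hold almost everywhere. The process is \emph{regular} if it does not explode from any initial state. We write $\vp^i(t)=(p^i_k(t))$ for the distribution of $X(t)$ given $X(0)=i$, and $\PP_i$ for the corresponding probability. By dominated convergence, weak ergodicity need only be checked for the pairs $\vp^i,\vp^j$.

For $i<j$, let $X_1,X_2$ be independent copies of $X$ started from $i$ and $j$. Let $\tau$ be their first meeting time, and put $\delta_k(t)=p^j_k(t)-p^i_k(t)$.

\begin{lemma}\label{l1}
If $X$ is regular, then
\begin{equation}\label{meet}
\PP(\tau>t)\le\|\vp^j(t)-\vp^i(t)\|\le2\,\PP(\tau>t).
\end{equation}
Moreover, there is an integer $\gamma^*(t)$ such that $\delta_k(t)\le0$ for $k\le\gamma^*(t)$ and $\delta_k(t)\ge0$ for $k>\gamma^*(t)$.
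\end{lemma}

\begin{proof}
Almost surely the copies never jump simultaneously, so $X_1<X_2$ before $\tau$. Interchanging them after $\tau$ preserves their joint law. This gives the upper bound in \eqref{meet} and, for $k<l$,
\[
\PP(X_1(t)=k,\ X_2(t)=l,\ \tau>t)=p^i_kp^j_l-p^i_lp^j_k .
\]
Summing and using antisymmetry, we get
\[
\PP(\tau>t)=\sum_{k,l}\operatorname{sgn}(l-k)\,p^i_k\,\delta_l\le\|\delta\|.
\]
If $\delta_k>0>\delta_l$ for some $k<l$, then $p^i_kp^j_l<p^i_lp^j_k$, which is impossible. Since $\sum_k\delta_k=0$, either $\delta=0$ or we can take $\gamma^*=\max\{k:\delta_k<0\}$.
\end{proof}

Attach a weight $d_k\ge1$ to each edge $(k,k+1)$ and put
\[
\beta_k(t)=\la_k(t)+\mu_{k+1}(t)-\frac{d_{k+1}}{d_k}\la_{k+1}(t)-\frac{d_{k-1}}{d_k}\mu_k(t).
\]
These are the functions $\beta^{**}_k$ of \cite{SRZK}, with the positive indices shifted by one. Define $h_0=0$, $h_{k+1}=h_k+d_k$ and $b_k=d_k\la_k-d_{k-1}\mu_k$. Then $b_k$ is the drift of $h_{X(t)}$ at the state $k$, and $d_k\beta_k=b_k-b_{k+1}$.

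Let $\beta$ and $q\ge0$ be locally integrable. We say that $X$ belongs to the class $\mathcal C(\beta,q)$ if, for some weights $d_k\ge1$,
\begin{equation}\label{hyp}
\beta_k(t)\ge\beta(t),\qquad \la_k(t)+\mu_k(t)\ge q(t)\qquad(k\in\Z,\ t\ge0).
\end{equation}
The choice $q=0$ is always allowed. With $g$ as in \eqref{old}, put
\[
K(t)=1+\int_0^t\beta^+g\,ds,\qquad V(t)=\int_0^tqg^2\,ds,
\]
\[
W=\sum_kd_k\Big|\sum_{l\le k}\big(p^*_l(0)-p^{**}_l(0)\big)\Big| .
\]
Since $g'=\beta g$, we have
\begin{equation}\label{Kg}
K(t)=g(t)+\int_0^t\beta^-g\,ds .
\end{equation}

\section{Basic estimates}

\begin{theorem}\label{t1}
Let \eqref{hyp} hold. Then $X$ is regular. For all $t\ge0$ and all initial distributions with $0<W<\infty$,
\begin{align}
\|\vp^*(t)-\vp^{**}(t)\|&\le2\min\Big\{1-\Big(1-\frac1{K(t)}\Big)^W,\ \frac W{K(t)}\Big\},\label{a}\\
\|\vp^*(t)-\vp^{**}(t)\|&\le\frac{4W}{\sqrt{V(t)}}.\label{b}
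\end{align}
If in addition $\la_k(t)+\mu_k(t)\le\Lambda/2$ for all $k,t$ and some $\Lambda>0$, then $\beta\le\Lambda$, and for every $r\in(0,1]$
\begin{equation}\label{c}
\|\vp^*(t)-\vp^{**}(t)\|\le2W^r\exp\Big(-\Lambda\int_0^t\Big[1-\Big(1-\frac{\beta(s)}\Lambda\Big)^r\Big]ds\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Regularity.} Summing the inequalities $b_n-b_{n+1}\ge\beta d_n$ gives
\begin{equation}\label{drift}
b_k-b_l\ge\beta\,(h_l-h_k),\qquad k<l.
\end{equation}
The generator applied to $k\mapsto|h_k|$ equals $\operatorname{sgn}(k)b_k$ for $k\ne0$, and $d_0\la_0+d_{-1}\mu_0$ for $k=0$. By \eqref{drift} it is at most $d_0\la_0+d_{-1}\mu_0+|\beta||h_k|$. Stop $X$ when it leaves $[-N,N]$. Gronwall's inequality bounds the mean of $|h_X|$ at time $t$ uniformly in $N$. Since $|h_k|\ge|k|$, there is no explosion.

\emph{Reduction to a supersolution.} Take the initial states $i<j$ and put $z_0=h_j-h_i\ge1$. Suppose $(X_1,X_2)$ is at $(k,l)$ with $k<l$, and let $z=h_l-h_k$. The distance $z$ decreases by $d_k$ or $d_{l-1}$ with intensities $\la_k$ and $\mu_l$. It increases by $d_{k-1}$ or $d_l$ with intensities $\mu_k$ and $\la_l$. Let $\mathcal L_s$ be the generator of the pair, and put
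\[
D=d_k\la_k+d_{l-1}\mu_l,\qquad U=d_{k-1}\mu_k+d_l\la_l .
\]
By \eqref{drift} and \eqref{hyp},
\begin{equation}\label{DU}
D-U\ge\beta z,\qquad D+U\ge2q.
\end{equation}
Let $\psi(s,z)\ge0$ be absolutely continuous in $s\in[0,t]$ and non-decreasing in $z\ge0$. Suppose $(\partial_s+\mathcal L_s)\psi\le0$ at every pair $k<l$. Apply Dynkin's formula up to the minimum of $t$, $\tau$ and the exit time from $[-N,N]^2$, and let $N\to\infty$. Since $z\ge1$ before $\tau$, Fatou's lemma gives
\begin{equation}\label{super}
\psi(t,1)\,\PP(\tau>t)\le\psi(0,z_0).
\end{equation}
For $\theta>0$ and $d\ge1$ we have $e^{\theta d}-1\ge d(e^\theta-1)$ and $1-e^{-\theta d}\le d(1-e^{-\theta})$. Therefore
\begin{equation}\label{exp}
\mathcal L_se^{-\theta z}\ge e^{-\theta z}J,\qquad J=D(e^\theta-1)-U(1-e^{-\theta}).
\end{equation}

\emph{The first bound.} Fix $y_0>K(t)$ and define, for $s\le t$,
\[
y(s)=1+\frac{y_0-K(s)}{g(s)}>1,\qquad e^{-\theta(s)}=1-\frac1{y(s)} .
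\]
Then $y(0)=y_0$ and $-y'=\beta^+y-\beta^-(y-1)$. Hence
\[
\theta'=\frac{-y'}{y(y-1)}=\beta^+(e^\theta-1)-\beta^-(1-e^{-\theta}).
\]
Since $e^\theta-1\ge1-e^{-\theta}$, the quantity $J$ is at least $(D-U)(e^\theta-1)$ and at least $(D-U)(1-e^{-\theta})$. Use the former estimate when $\beta\ge0$ and the latter when $\beta<0$. By \eqref{DU}, in both cases $J\ge\theta'z$. Thus \eqref{super} applies to $\psi=1-e^{-\theta(s)z}$ and gives
\[
\PP(\tau>t)\le y(t)\big[1-(1-1/y_0)^{z_0}\big].
\]
Let $y_0\downarrow K(t)$, so that $y(t)\to1$. Using also Bernoulli's inequality, we obtain
\begin{equation}\label{a0}
\PP(\tau>t)\le1-\Big(1-\frac1{K(t)}\Big)^{z_0}\le\frac{z_0}{K(t)} .
\end{equation}

\emph{The second bound.} We claim that $\PP(\tau>t)\le2z_0/\sqrt{V(t)}$. If $V(t)\le K(t)^2$, this follows from \eqref{a0}. Otherwise put
\[
\theta(s)=\frac{g(s)}{\sqrt{V(t)}},\qquad \psi(s,z)=1-\exp\Big(-\theta(s)z-\frac{2V(s)}{eV(t)}\Big).
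\]
By \eqref{Kg}, $g(s)\le K(s)\le K(t)$, so $\theta\le1$. For such $\theta$,
\[
e^\theta-1-\theta\ge e^{-\theta}-1+\theta=\theta^2\int_0^1(1-x)e^{-\theta x}dx\ge\frac{\theta^2}e .
\]
Consequently
\[
J\ge(D-U)\theta+(D+U)\frac{\theta^2}e\ge\beta\theta z+\frac{2q\theta^2}e
=\partial_s\Big(\theta z+\frac{2V(s)}{eV(t)}\Big).
\]
So \eqref{super} applies. The claim follows from $\psi(0,z_0)\le z_0/\sqrt{V(t)}$ and $\psi(t,1)\ge1-e^{-2/e}>1/2$.

\emph{The third bound.} Write the four jumps as $z\to z(1+x_n)$, with intensities $a_n$. Then $x_n\ge-1$, $\sum a_n\le\Lambda$ and $\sum a_nx_n\le-\beta$. In particular $\beta\le\Lambda$. Apply Jensen's inequality with the masses $a_n/\Lambda$ at $x_n$ and the remaining mass at $0$. It gives
\[
\mathcal L_sz^r=z^r\sum_na_n\big[(1+x_n)^r-1\big]\le-\kappa(s)z^r,\qquad \kappa=\Lambda\big[1-(1-\beta/\Lambda)^r\big].
\]
Now \eqref{super} with $\psi=z^r\exp\int_0^s\kappa$ yields $\PP(\tau>t)\le z_0^r\exp(-\int_0^t\kappa)$.

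\emph{General initial distributions.} By \eqref{meet}, the theorem is proved for point masses. In general, let $(\xi,\eta)$ be the quantile coupling of $\vp^*(0)$ and $\vp^{**}(0)$. Then $\EE|h_\xi-h_\eta|=W$ and $\|\vp^*(t)-\vp^{**}(t)\|\le\EE\|\vp^\xi(t)-\vp^\eta(t)\|$. Each of the above bounds, extended by $0$ at $z_0=0$, is concave in $z_0\ge0$. Jensen's inequality completes the proof.
\end{proof}

By \eqref{Kg}, the bound \eqref{a} implies \eqref{old}. It is strictly better as soon as $\beta$ has been negative on a set of positive measure. The bound \eqref{old} is also the case $r=1$ of \eqref{c}. If all intensities are at most $\Delta$, as in \cite{SRZK}, one may take $\Lambda=4\Delta$.

\begin{corollary}\label{c1}
Let \eqref{hyp} hold with a $T$-periodic $\beta$, let $\la_k+\mu_k\le\Lambda/2$, and let $W<\infty$. If
\[
\int_0^T\log\Big(1-\frac{\beta(s)}\Lambda\Big)ds<0,
\]
then $\|\vp^*(t)-\vp^{**}(t)\|$ decays exponentially. This holds in particular if $\int_0^T\beta\ge0$ and $\beta$ is not a.e.\ zero.
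\end{corollary}

\begin{proof}
As $r$ decreases from $1$ to $0$, the function $[(1-\beta/\Lambda)^r-1]/r$ decreases from $-\beta/\Lambda$ to $\log(1-\beta/\Lambda)$. By monotone convergence its integral over a period is negative for small $r$, and \eqref{c} applies. For the last assertion use $\log(1-x)<-x$ for $x\ne0$.
\end{proof}

We now show that \eqref{a} cannot be improved, and that \eqref{a} and \eqref{b} together lose only a constant.

\begin{theorem}\label{t2}
Let $\beta$ and $q\ge0$ be arbitrary locally integrable functions. The process with the intensities
\begin{equation}\label{extr}
\la_k(t)=\frac{q(t)}2+(\beta(t)k)^-,\qquad \mu_k(t)=\frac{q(t)}2+(\beta(t)k)^+
\end{equation}
satisfies \eqref{hyp} with $d_k\equiv1$. For all $n\ge1$ and $t\ge0$,
\begin{equation}\label{low}
\|\vp^n(t)-\vp^{-n}(t)\|\ge\frac{2n}{n+6K(t)+2\sqrt{V(t)}} .
\end{equation}
If $q=0$, then \eqref{a} is an equality for the pair $\vp^n,\vp^0$ at all times.

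If $\beta$ and $q$ are bounded, then for fixed $n$ and $t$ these two distances are limits of the corresponding distances for processes in $\mathcal C(\beta,q)$ with bounded intensities and the same $W$.
\end{theorem}

\begin{proof}
With $d_k\equiv1$ we have $b_k=-\beta k$, so $\beta_k=\beta$.

Let $q=0$. Then $0$ is absorbing, and on the non-negative integers $X$ is the linear BDP with individual birth rate $\beta^-$ and death rate $\beta^+$. By Kendall's formula \cite{Kendall}, the family of one individual is alive at time $t$ with probability $(1+\int_0^t\beta^+g)^{-1}$. The $n$ families are independent. Hence $\|\vp^n(t)-\vp^0(t)\|=2[1-(1-1/K(t))^n]$, and here $W=n$.

For general $q$, let $Z$ be the process started from $n$ and stopped at $0$. The intensities are symmetric under $k\mapsto-k$. So $p^n_k-p^{-n}_k$ is odd in $k$ and equals $\PP(Z(t)=k)$ for $k>0$. Thus the left side of \eqref{low} is $2\PP(Z(t)>0)$.

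Put $m_r(s)=g(s)^r\,\EE Z(s)^r$. The intensities grow linearly, so all moments are locally bounded. The process $gZ$ is a martingale, so $m_1=n$ and $m_3$ is non-decreasing. The generator of $Z$ sends $z^3$ to $-\beta z(3z^2+1)+3z(q+|\beta|z)$. Therefore
\[
m_3'=-n\beta g^2+3nqg^2+3|\beta|g\,m_2 .
\]
Let $x=\sqrt{m_3(t)/n}$. For $s\le t$ we have $m_2(s)\le\sqrt{m_1m_3(s)}\le nx$. Also
\[
-\int_0^t\beta g^2=\frac{1-g(t)^2}2\le\frac12,\qquad \int_0^t|\beta|g=2K(t)-1-g(t)\le 2K(t)-1.
\]
Integration gives $x^2\le n^2+\frac12+3V+3(2K-1)x$. It follows that
\[
x\le3(2K-1)+\sqrt{n^2+1/2+3V}\le n+6K+2\sqrt V .
\]
By H\"older's inequality, $n^3\le m_3(t)\,\PP(Z(t)>0)^2$. Hence $\PP(Z(t)>0)\ge n/x$, which proves \eqref{low}.

For the last assertion take $N>n$ and $d_k=d_{-1-k}=2^{(k-N)^+}$ for $k\ge0$. With $c_k=\frac q2\max(d_{k-1},d_k)$, put
\[
\la_k=\frac{c_k+(\beta h_k)^-}{d_k},\qquad \mu_k=\frac{c_k+(\beta h_k)^+}{d_{k-1}} .
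\]
Then $b_k=-\beta h_k$, and \eqref{hyp} holds. These intensities are bounded, because $1/2\le d_k/d_{k-1}\le2$ and $|h_k|\le(N+2)\min(d_{k-1},d_k)$. They agree with \eqref{extr} for $|k|\le N$. The process \eqref{extr} is regular, so the distributions at time $t$ converge in $l_1$ as $N\to\infty$.
\end{proof}

In \eqref{low} we have $W=2n$. Its right side is at least $1/21$ of the upper bound $\min\{2,\,2W/K,\,4W/\sqrt V\}$, uniformly in $\beta,q,n,t$. The two theorems immediately give the following.

\begin{corollary}\label{c2}
All processes in $\mathcal C(\beta,q)$ are weakly ergodic if and only if
\[
\int_0^\infty\big(\beta^+(t)g(t)+q(t)g(t)^2\big)\,dt=\infty .
\]
\end{corollary}

For instance, if $q=1$ and $\beta=-a/(1+t)$ with $a>0$, the condition is $a\le1/2$. Here $\int_0^\infty\beta=-\infty$.

\section{Estimates without weights}

For $i<j$, a function $\gamma:[0,\infty)\to\mathbb R$ and $t\le\infty$, put
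\begin{align*}
\Pi_j^+(\gamma,t)&=\PP_j\big(X(s)>\gamma(s)\text{ for all rational }s\in[0,t]\big),\\
\Pi_i^-(\gamma,t)&=\PP_i\big(X(s)\le\gamma(s)\text{ for all rational }s\in[0,t]\big).
\end{align*}
We use rational times so that no regularity of $\gamma$ is needed.

\begin{theorem}\label{t3}
Let $X$ be regular and $i<j$. For every $\gamma$ and every finite $t$,
\begin{equation}\label{curve}
\Pi_i^-(\gamma,t)\,\Pi_j^+(\gamma,t)\le\|\vp^j(t)-\vp^i(t)\|\le2\min\{\Pi_i^-(\gamma^*,t),\Pi_j^+(\gamma^*,t)\},
\end{equation}
where $\gamma^*$ is given by Lemma~\ref{l1}. The process fails to be weakly ergodic if and only if $\Pi_i^-(\gamma,\infty)\,\Pi_j^+(\gamma,\infty)>0$ for some $i<j$ and some $\gamma$.
\end{theorem}

\begin{proof}
If $X_1(s)\le\gamma(s)<X_2(s)$ for all rational $s\le t$, then $\tau\ge t$, because the paths are right-continuous step functions. Since $\PP(\tau=t)=0$, the lower bound follows from independence and \eqref{meet}.

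Let $p_{kl}(s,s')$ be the transition probabilities. We have $\delta_l(s')=\sum_k\delta_k(s)p_{kl}(s,s')$, and $\delta_l(s')\le0$ for $l\le\gamma^*(s')$. Hence
\[
\delta_l^+(s')\le\mathbf 1\{l>\gamma^*(s')\}\sum_k\delta_k^+(s)\,p_{kl}(s,s').
\]
The vector $\delta^+(0)$ is the unit mass at $j>\gamma^*(0)$. Iterating along rational times $0=s_0<\dots<s_n\le t$ gives
\[
\tfrac12\|\delta(t)\|\le\|\delta^+(s_n)\|\le\PP_j\big(X(s_r)>\gamma^*(s_r),\ 0\le r\le n\big).
\]
Let these finite sets increase to the set of all rationals in $[0,t]$. The same argument applies to $\delta^-$, and the upper bound follows. Finally, $\|\delta(t)\|$ is non-increasing, so the criterion is obtained by letting $t\to\infty$ in \eqref{curve}.
\end{proof}

Consider next the class of all BDPs with
\begin{equation}\label{box}
\ul\la_k\le\la_k(t)\le\ol\la_k,\qquad \ul\mu_k\le\mu_k(t)\le\ol\mu_k ,
\end{equation}
where $\ul\la_k\le\ol\la_k$ and $\ul\mu_k\le\ol\mu_k$ are bounded sequences of positive numbers. The dependence on time is otherwise arbitrary. The \emph{worst-case rate} $\alpha$ is the supremum of those $a\ge0$ for which $\|\vp^j(t)-\vp^i(t)\|=O(e^{-at})$ for every process in the class and all $i,j$. Define the sequences $\nu,\tilde\nu$ by
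\[
\nu_0=\tilde\nu_0=1,\qquad \nu_k\ol\la_k=\nu_{k+1}\ul\mu_{k+1},\qquad \tilde\nu_k\ul\la_k=\tilde\nu_{k+1}\ol\mu_{k+1},
\]
and put
\[
H_m^{R}=\sup_{n>m}\sum_{k=m+1}^n\frac1{\nu_k\ul\mu_k}\sum_{k\ge n}\nu_k,\qquad
H_m^{L}=\sup_{n<m}\sum_{k=n}^{m-1}\frac1{\tilde\nu_k\ul\la_k}\sum_{k\le n}\tilde\nu_k .
\]
Let $H_m=\max(H_m^R,H_m^L)$ and $H=\inf_mH_m$.

\begin{theorem}\label{t4}
For the class \eqref{box}, with $1/\infty=0$,
\[
\frac1{4H}\le\alpha\le\frac2H .
\]
More precisely, if $H_m<\infty$, then every process in the class satisfies
\begin{equation}\label{hardy}
\|\vp^j(t)-\vp^i(t)\|\le\frac{2\,e^{-t/(4H_m)}}{\min(w_i,w_{j-1})},\qquad i<j,
\end{equation}
with the explicit numbers $w_k\in(0,1]$ defined in \eqref{w} below.
\end{theorem}

\begin{proof}
\emph{The bound \eqref{hardy}.} Put $u_k(t)=\sum_{l>k}\delta_l(t)$. The forward equations give
\[
u'=\mathcal A_tu,\qquad (\mathcal A_tu)_k=\la_k(t)(u_{k-1}-u_k)+\mu_{k+1}(t)(u_{k+1}-u_k),
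\]
with $u_k(0)=\mathbf 1\{i\le k<j\}$. By Lemma~\ref{l1}, $\|\delta(t)\|=2\max_ku_k(t)$.

Let $\varphi_n=\sum_{k=m+1}^n(\nu_k\ul\mu_k)^{-1}$ for $n\ge m$, and $\tilde\varphi_n=\sum_{k=n}^{m-1}(\tilde\nu_k\ul\la_k)^{-1}$ for $n\le m$. Define
\begin{equation}\label{w}
v_k=\sum_{n>k}\nu_n\sqrt{\varphi_n},\quad \tilde v_k=\sum_{n\le k}\tilde\nu_n\sqrt{\tilde\varphi_n},\quad
w_k=\begin{cases}v_k/v_m,&k\ge m-1,\\ \tilde v_k/\tilde v_{m-1},&k\le m.\end{cases}
\end{equation}
Since $\varphi_m=\tilde\varphi_m=0$, both formulas give $w_{m-1}=w_m=1$. Put $T_n=\sum_{k\ge n}\nu_k$, so that $\varphi_nT_n\le H_m$. For $k\ge m$,
\[
v_k\le\sqrt{H_m}\sum_{n>k}\frac{T_n-T_{n+1}}{\sqrt{T_n}}\le2\sqrt{H_mT_{k+1}}\le\frac{2H_m}{\sqrt{\varphi_{k+1}}} .
\]
The sequence $v$ is non-increasing. Hence, for $k\ge m$ and all $t$,
\[
(\mathcal A_tv)_k\le\ol\la_k\nu_k\sqrt{\varphi_k}-\ul\mu_{k+1}\nu_{k+1}\sqrt{\varphi_{k+1}}
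=-\frac1{\sqrt{\varphi_k}+\sqrt{\varphi_{k+1}}}\le-\frac{v_k}{4H_m} .
\]
The mirror computation applies to $\tilde v$ for $k\le m-1$. Thus $\mathcal A_tw\le-w/(4H_m)$. The matrices $\mathcal A_t$ are uniformly bounded on $l_\infty$ and have non-negative off-diagonal entries. Since $w$ is unimodal, the comparison principle gives
\[
u_k(t)\le\frac{w_k\,e^{-t/(4H_m)}}{\min(w_i,w_{j-1})}.
\]
This proves \eqref{hardy}, and hence $\alpha\ge1/(4H)$.

\emph{The bound $\alpha\le2/H$.} Suppose first that $\sum_{k\ge0}\nu_k=\infty$. Then the homogeneous process with intensities $\ol\la_k,\ul\mu_k$ has no stationary distribution. Its backward equation reads
\[
\frac d{dt}\vp^0=\ol\la_0(\vp^1-\vp^0)+\ul\mu_0(\vp^{-1}-\vp^0).
\]
If $\alpha>0$, the right side is integrable in $l_1$, so $\vp^0(t)$ converges to a stationary distribution. Hence $\alpha=0$. The case $\sum_{k\le0}\tilde\nu_k=\infty$ is symmetric.

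Now let both sums be finite, and fix $0<H'<H$. For $m<0$ we have $\nu_m\le\tilde\nu_m$, so $H_m^R\ge1/(\tilde\nu_m\ol\la_m)\to\infty$ as $m\to-\infty$. Likewise $H_m^L\to\infty$ as $m\to+\infty$. For each $m$, one of $H_m^R,H_m^L$ exceeds $H'$. Therefore some $m$ satisfies both $H_m^R>H'$ and $H_{m+1}^L>H'$.

Consider the homogeneous process with intensities $(\ol\la_k,\ul\mu_k)$ for $k>m$ and $(\ul\la_k,\ol\mu_k)$ for $k\le m$. Choose $n>m$ with $\varphi_nT_n>H'$. Kill the process when it leaves $\{m+1,\dots,N\}$, where $N\ge n$. The negative of the killed generator is symmetric in $l_2(\nu)$. The Rayleigh quotient of $f_k=\varphi_{\min(k,n)}$ is at most
\[
\frac{\varphi_n+\nu_N\ol\la_N\varphi_n^2}{\varphi_n^2\sum_{k=n}^N\nu_k},
\]
which tends to $1/(\varphi_nT_n)<1/H'$ as $N\to\infty$. So for large $N$ the smallest eigenvalue is below $1/H'$. Its eigenvector is positive. For the constant curve $\gamma\equiv m$ this gives $\Pi_{m+1}^+(\gamma,t)\ge ce^{-t/H'}$ with $c>0$. Symmetrically, $\Pi_m^-(\gamma,t)\ge c'e^{-t/H'}$ with $c'>0$. Theorem~\ref{t3} yields $\alpha\le2/H'$, and we let $H'\uparrow H$.
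\end{proof}

Apart from boundedness, the proof of \eqref{hardy} uses only the lower bounds on jumps towards $m$ and the upper bounds on jumps away from $m$, at the states $k\ne m$.

Finally, consider the class of all BDPs with
\begin{equation}\label{box2}
\ul\la(t)\le\la_k(t)\le\ol\la(t),\qquad \ul\mu(t)\le\mu_k(t)\le\ol\mu(t),
\end{equation}
where $\ul\la\le\ol\la$ and $\ul\mu\le\ol\mu$ are non-negative and locally integrable. The dependence on the state is otherwise arbitrary. Put
\[
\sigma(t)=\int_0^t(\ul\la+\ul\mu)\,ds,\qquad \Omega(t)=\frac12\int_0^t(\ol\la-\ul\la+\ol\mu-\ul\mu)\,ds .
\]
Let $\BM$ be a standard Brownian motion. Call a function $F$ \emph{upper} if, with positive probability, $\BM(\sigma(t))\le F(t)$ for all large $t$.

\begin{theorem}\label{t5}
Let $\sigma(t)\to\infty$. All processes in the class \eqref{box2} are weakly ergodic if and only if $\Omega$ is not upper.
\end{theorem}

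\begin{proof}
We use three classical facts.
\begin{itemize}
\item[(F1)] A unit Poisson process $N$ and a Brownian motion can be constructed so that $N(x)-x=\BM(x)+O(\log(2+x))$ a.s.\ \cite{KMT}. In particular $N(x)-x=O(1+x^{3/5})$.
\item[(F2)] If $f$ is absolutely continuous, $f(0)=0$ and $\int_0^\infty f'^2<\infty$, then the laws of $\BM$ and $\BM+f$ are equivalent (the Cameron--Martin theorem \cite{Bog}).
\item[(F3)] The distribution function of a Gaussian vector is log-concave \cite{Prekopa}.
\end{itemize}
Put $R=\sigma^{1/3}+\Omega^{2/3}$.

\emph{Step 1: if $\Omega+R$ is upper, so is $\Omega-R$.} At large times with $\Omega>\sigma^{3/5}$ we have $\Omega-R\ge\sigma^{3/5}/2$. By the law of the iterated logarithm, a.s.\ $\BM(\sigma)\le\Omega-R$ at all sufficiently large times of this kind. At the other large times, $2R\le4\sigma^{2/5}$. By (F2) with $f(x)=4\min(x,x^{2/5})$, with positive probability $\BM(\sigma)+4\sigma^{2/5}\le\Omega+R$ for all large $t$. This proves the claim. Hence either all of $\Omega-R$, $\Omega$, $\Omega+R$ are upper, or none is.

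\emph{Step 2: comparison walks.} Let $N_1,\dots,N_4$ be independent Poisson processes with intensities $\ul\la$, $\ul\mu$, $\ol\la-\ul\la$, $\ol\mu-\ul\mu$. Any process in the class can be built by thinning. It jumps up at all points of $N_1$ and some points of $N_3$, and down at all points of $N_2$ and some points of $N_4$. So it is regular, and
\[
\ul S:=N_1-N_2-N_4\le X-X(0)\le N_1-N_2+N_3=:\ol S .
\]
Let $c=(\EE\ol S+\EE\ul S)/2$. Approximate $N_1,N_2$ by independent Brownian motions $\BM_1,\BM_2$ as in (F1). The continuous Gaussian martingale $\BM_1(\int_0^t\ul\la)-\BM_2(\int_0^t\ul\mu)$ can be written as $\BM(\sigma(t))$. The centred $N_3$ and $N_4$ are $O(1+\Omega^{3/5})$. Thus a.s., as $t\to\infty$,
\begin{equation}\label{approx}
\ol S=c+\Omega+\BM(\sigma)+o(R),\qquad \ul S=c-\Omega+\BM(\sigma)+o(R).
\end{equation}

\emph{Step 3: suppose some process in the class is not weakly ergodic.} Take $i,j,\gamma$ from Theorem~\ref{t3}. With positive probability $j+\ol S>\gamma$ at all rational times. With positive probability $i+\ul S\le\gamma$ at all rational times. By \eqref{approx} and the symmetry of $\BM$, there is $t_0$ such that each of the two events
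\[
\big\{\BM(\sigma)\le\Omega+R\pm(\gamma-c)\text{ at all rational }t\ge t_0\big\}
\]
has positive probability. Call these probabilities $P_1,P_2$. By (F3), for every finite set of rational times $t\ge t_0$, the probability that $\BM(\sigma)\le\Omega+R$ on this set is at least $\sqrt{P_1P_2}$. Exhausting the rationals and using continuity, we see that $\Omega+R$ is upper. By Step~1, so is $\Omega$.

\emph{Step 4: suppose $\Omega$ is upper.} Then $\Omega-R$ is upper. By \eqref{approx} and symmetry, each of the events $\ol S-c\to+\infty$ and $\ul S-c\to-\infty$ has positive probability. So for large $j$, each of the events
\[
\{j+\ol S>c+1\text{ for all }t\},\qquad \{-j+\ul S<c-1\text{ for all }t\}
\]
has positive probability. Give the state $k$ the intensities $(\ol\la(t),\ul\mu(t))$ if $k>c(t)$, and $(\ul\la(t),\ol\mu(t))$ otherwise. On the first event, this process started from $j$ equals $j+\ol S$. On the second, started from $-j$, it equals $-j+\ul S$. By Theorem~\ref{t3} with $\gamma=c$, it is not weakly ergodic.
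\end{proof}

Suppose that $\Omega=\sqrt\sigma\,\phi(\sigma)$ for large $t$, with $\phi$ positive, continuous and non-decreasing. Kolmogorov's test \cite{IM} states that such a function is not upper exactly when
\[
\int^\infty\phi(x)\,e^{-\phi(x)^2/2}\,\frac{dx}x=\infty .
\]
In this case Theorem~\ref{t5} is an explicit integral criterion.

\section{Examples}

The first example is the double-ended queue of \cite{SRZK}, now with arbitrary locally integrable intensities. Here $\la_k=\la(t)$, while $\mu_k=\mu^{(1)}(t)$ for $k\le0$ and $\mu_k=\mu^{(2)}(t)\ge\mu^{(1)}(t)$ for $k\ge1$. For $d_k\equiv1$ we have $\beta_k=\mu_{k+1}-\mu_k\ge0$. So \eqref{b} with $\beta=0$ gives
\[
\|\vp^j(t)-\vp^i(t)\|\le4|j-i|\Big(\int_0^t(\la+\mu^{(1)})\,ds\Big)^{-1/2}.
\]
If the integral stays bounded, each of the states $-1$ and $0$ is never left with positive probability, and Theorem~\ref{t3} applies with $\gamma\equiv-1$. Thus the queue is weakly ergodic if and only if $\int_0^\infty(\la+\mu^{(1)})=\infty$. No stability condition is needed.

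The second example has bounded intensities and lies outside Theorem~1 of \cite{SRZK} for every choice of weights. Let
\[
\la_0=\tfrac\pi2(\sin t)^+,\quad \mu_0=\tfrac\pi2(\sin t)^-,\quad \mu_1=\la_{-1}=1,\quad \mu_k=\la_{-k}=2\ \ (k\ge2),
\]
and let the other intensities vanish. For arbitrary weights put $\rho=d_0/d_{-1}$. Then $\min(\beta_{-1},\beta_0)=1-\rho\la_0-\mu_0/\rho$. Its mean over a period is $1-(\rho+1/\rho)/2\le0$, so $\int_0^\infty\beta=\infty$ is impossible. On the other hand, the weights $d_k=d_{-1-k}=2^k$, $k\ge0$, give $\inf_k\beta_k=1-\frac\pi2|\sin t|$. This function has mean zero, and Corollary~\ref{c1} yields exponential convergence.

The third example is the two-sided $M/M/2$ walk of \cite{SRZK}. It moves away from the origin with intensity $1+\sin2\pi t\le2$, and towards it with intensity $3\min(|k|,2)$. We use \eqref{hardy} with $m=0$, as the remark after Theorem~\ref{t4} allows. Rescaling $\nu$ so that $\nu_1=1$, we get $\nu_k=3^{1-k}$, $\varphi_n=(3^n+1)/12$ and $T_n=3^{2-n}/2$. Hence
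\[
H_0=\sup_{n\ge1}\frac{9+3^{2-n}}{24}=\frac12 .
\]
The exponential rate is therefore at least $1/2$, with nothing to guess. The value reported in \cite{SRZK} for the weights chosen there is $13/28$.

For the last example, let $\la,\mu>0$ be constants, $\mu_k\equiv\mu$ and $|\la_k(t)-\la|\le\varepsilon(t)\le\la$. Suppose that $\varepsilon(t)=a\sqrt{t^{-1}\log\log t}$ for large $t$, where $a>0$. Then $\sigma\sim(\la+\mu)t$ and $\Omega\sim2a\sqrt{t\log\log t}$. By Theorem~\ref{t5} and the law of the iterated logarithm, all such processes are weakly ergodic if $2a^2<\la+\mu$, and some are not if $2a^2>\la+\mu$.

\section{Conclusion}

The hypothesis of the logarithmic norm method implies more than \eqref{old}. Its exact worst case is a linear branching process, and Corollary~\ref{c2} says precisely when it forces weak ergodicity. For the classes \eqref{box} and \eqref{box2} no weights have to be guessed.

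The optimality statements concern classes of processes, and an individual process may converge faster. The criterion of Theorem~\ref{t3} applies to each regular process, but it involves a curve which is not explicit in general. The necessity part of Corollary~\ref{c2} uses unbounded intensities. When a bound $\Lambda$ is prescribed, \eqref{c} gives a further gain, and we do not know the optimal bound in terms of $\beta$ and $\Lambda$.

\end{document}
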